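# Learning in games with unknown teammates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study repeated $n$-player general-sum games in which some players run a given learning algorithm, some use strategies from a target class, and the rest collude arbitrarily. The learners cannot communicate and are not told who is who. Vu, Powers and Shoham asked how such learners could guarantee more than their individual security values. We determine exactly which guarantees are possible. A criterion can be met if and only if a team that knows all the types can satisfy, simultaneously, the demands of every scenario able to imitate the true one. In particular, hidden types cost nothing in the long run in common-payoff games, however many adversaries there are.

With $k$ adversaries and no target class, the optimal learning time is $\Theta(k\log(k/\delta)/\epsilon^2)$, apart from a term logarithmic in the number of objectives. It depends neither on the number of players nor on the number of actions. With stationary opponents having $m$ actions it is $\tilde\Theta(km/\epsilon^2)$. We extend the characterization to bounded-memory opponents and finite automata, for criteria whose promises cannot be forfeited by early play.

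## 1. INTRODUCTION

Vu, Powers and Shoham [19] observed that a learner in a game with more than two players can face three kinds of opponents at once: copies of itself (*self-agents*), members of a target class, and unconstrained players. Their criteria ask the self-agents to cooperate when no unconstrained player is present. As soon as one is, each self-agent is promised only what it can secure alone. The first problem they leave open is to do better. For a common-payoff game, the strongest requirement one could hope for is the following.

**Group Safety:** *Whichever players turn out to be self-agents, they obtain within $\epsilon$ of what they could guarantee together if they were told every player's type and every target opponent's strategy.*

The obstacle is imitation. An adversary may pose as a self-agent or as a target opponent. Several adversaries may each use exactly the expected action frequencies and do their damage through correlation alone. There are exponentially many coalitions to suspect, and excluding one innocent player may ruin the guarantee.

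We show that Group Safety can be achieved, as a special case of a characterization of achievable criteria in general-sum games. Our algorithms divide each round's payoff shortfall among the players by the Shapley value. An honest player's share has mean zero whatever the others do, and the vector of shares has Euclidean length at most $\pi/2$ in every game. The first fact protects the innocent. The second gives the optimal learning time.

Section 2 reviews earlier work, and Section 3 defines the criteria. Section 4 treats stationary opponents and proves the lower bounds. Section 5 treats adaptive opponents.

Throughout, the players are $N=\{1,\dots,n\}$. Player $i$ has an action set $A_i$ with $2\le|A_i|\le m$ and a reward $R_i:A\to[0,1]$, where $A=\prod_iA_i$. Moves are simultaneous, past actions are public, and each player knows the game and its own index. We write $\|p-p'\|$ for total variation distance, identifying a profile of mixed actions with its product distribution. Vector inequalities are coordinatewise, and $O(\cdot)$ hides only absolute constants. We often use Ville's inequality: a nonnegative supermartingale starting at $M_0$ ever reaches $M_0/\gamma$ with probability at most $\gamma$.

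## 2. RELATED WORK

Powers and Shoham introduced criteria with a target class for two-player games [13, 14], and [19] extended them to many players. Chakraborty and Stone [6] combined convergence in self-play with optimality against memory-bounded opponents. In all of these papers the guarantee against unconstrained opponents is individual. What a *known* team can secure by independent randomization is the team-maxmin value of von Stengel and Koller [18].

Hidden adversaries have since been studied in cooperative reinforcement learning. Li et al. [10] place a prior on the types and seek a robust equilibrium. The closest result to ours is that of Sun and Wang [17], who bound regret against the security value for an unknown set of compromised agents. Their learner is a central controller with a single reward, and their bound grows with the square root of the number of joint actions, so exponentially in $n$. Their learner also does not see the executed actions, which makes its task harder than ours in that respect.

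Another line of work concerns detection. Alon et al. [1] show that a single deviator from a prescribed profile can be identified. Gauthier, Bach and Jordan [7] monitor deviations with betting supermartingales. Manoharan and Pasqualetti [11] test a given set of suspects by its effect on a continuation value. We need to assign individual responsibility under arbitrary collusion, and to bound the payoff lost while doing so.

Several of our tools are borrowed. We handle multiple objectives by Blackwell's method [2], using exponential weights, and we forecast with Laplace's rule; see [5] for both. Our condition on criteria is a relative of Sprumont's population monotonic allocation schemes [15]. Shapley values of conditional expectations are used to explain predictions [16]. We bound them through Owen's integral formula [12], by an argument resembling the semigroup proof of the Poincaré inequality on the cube [8]. Section 5 uses the optimistic treatment of unknown states from R-max [4] and the "knows what it knows" (KWIK) model of prediction [9].

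## 3. NEW CRITERIA

An *algorithm* specifies a behavior strategy for each player. By Kuhn's theorem, private memory adds nothing to this. A *scenario* $\omega=(S,Q,y)$ consists of disjoint sets $S,Q\subseteq N$ and a target strategy $y_j$ for each $j\in Q$. The players in $S$ run the algorithm and those in $Q$ follow $y$, all randomizing independently.

The remaining set $U$ is controlled by one adversary. It knows the scenario and the algorithm, and may correlate its players as it likes. It does not see the other players' current actions before moving. We call the $k=n-|S|$ players outside $S$ *outsiders*.

A *criterion* consists of objectives $u_1,\dots,u_d:A\to[0,1]$ and a vector of thresholds $w(\omega)\in[0,1]^d$ for each scenario. The objectives might be the players' rewards, or averages of rewards over coalitions. Let $\bar u_t$ be the average of $u=(u_1,\dots,u_d)$ over the first $t$ rounds.

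**Achievability:** *An algorithm meets the criterion in $\omega$ with parameters $(\epsilon,\delta,\tau)$ if, against every adversary, with probability at least $1-\delta$ we have $\bar u_t\ge w(\omega)-\epsilon$ for all $t\ge\tau$. The criterion is achievable if for all $\epsilon,\delta\in(0,1)$ there are one algorithm and one integer $\tau$ that work in every scenario.*

Until Section 5, the target class is either empty, so that $Q=\emptyset$, or consists of all stationary strategies. For $f:A\to\mathbb R$, extended by expectation, put
$$\operatorname{val}(\omega,f)=\max_x\min_{a_U}f(x,y,a_U),$$
where $x$ ranges over profiles of independent mixed actions for $S$.

Write $(S',Q',y')\preceq(S,Q,y)$ if $S'\subseteq S$, $Q'\subseteq Q$, and $y'$ is the restriction of $y$. The adversary of the smaller scenario can imitate the larger one perfectly. Define
$$\bar w_l(\omega)=\max_{\omega'\preceq\omega}w_l(\omega').$$

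**Coherence:** *For every scenario $\omega$ and every probability vector $\lambda$ on the objectives, $\operatorname{val}(\omega,\lambda\cdot u)\ge\lambda\cdot\bar w(\omega)$.*

This is Blackwell's condition for a team that knows $\omega$ to secure $\bar w(\omega)$. It involves only one-shot games with known types.

The Safety criterion of [19] has $u_i=R_i$, with threshold $\operatorname{val}((\{i\},Q,y),R_i)$ for $i\in S$ and $0$ otherwise. It is coherent, since each self-agent can use its own security strategy.

Coherence does restrict what can be added to Safety. Let players 1 and 2 choose Help or Solo, and let player 3 choose Left or Right. If 1 and 2 both help, each gets $1/2$. Player 2 gets $1$ for Solo against Left. All other rewards are zero. Against an unconstrained player 3, both security values are zero, although the pair could secure $1/2$ each. But player 3 can imitate a stationary Left player, against whom Safety promises player 2 a payoff of $1$. Since $R_1+R_2\le1$, no coherent strengthening of Safety promises player 1 anything in this scenario.

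## 4. AUDIT(S): AN ALGORITHM FOR STATIONARY OPPONENTS

### 4.1 Algorithm Description

We first define blame. Let $T$ be a set of players, $p$ a product distribution on $A_T$, and $F:A_T\to[0,1]$. For $a\in A_T$ and $J\subseteq T$, let $F_a(J)$ be the expectation of $F$ when the players in $J$ keep their actions in $a$ and the others are redrawn from $p$. Let $J_r$ contain each member of $T$ independently with probability $r$. The *blame* of $i\in T$ is
$$g_i(a)=\int_0^1\mathbb E\big[F_a(J_r\setminus\{i\})-F_a(J_r\cup\{i\})\big]\,dr. \tag{1}$$
This is minus the Shapley value of $i$ in the game $F_a$.

Set $\eta=\epsilon/22$ and $\gamma=\delta/5$. Audit(S) maintains a set $S_t$ of presumed self-agents, a set $Q_t$ of presumed stationary players, and an account $W_{i,t}$ for each player, with $W_{i,0}=1$. It has four modules.

- **Signal.** For $t_0=2\lceil\log_4(n/\gamma)\rceil$ rounds, alternate between your first two actions. The players who do so form $S_1$, and the rest form $Q_1$. If the target class is empty, take $t_0=0$ and $S_1=N$. Number the subsequent rounds $t=1,2,\dots$.

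- **Forecast.** Let $\hat y_{j,t}(a_j)$ be one plus the number of times $j$ played $a_j$ in rounds $1,\dots,t-1$, divided by $t-1+|A_j|$. The presumed scenario is $\hat\omega_t=(S_t,Q_t,(\hat y_{j,t})_{j\in Q_t})$.

- **Coordinate.** Let $z_s=\bar w(\hat\omega_s)-u(a_s)$, where $a_s$ is the outcome of round $s$. Let $\lambda_t$ be the probability vector with $\lambda_{l,t}\propto\exp(\eta\sum_{s<t}z_{l,s})$. The members of $S_t$ play a profile $x_t$ attaining $\operatorname{val}(\hat\omega_t,\lambda_t\cdot u)$. A self-agent outside $S_t$ plays its first action.

- **Audit.** Apply (1) to the realized actions with $T=S_t\cup Q_t$, $p=(x_t,(\hat y_{j,t})_{j\in Q_t})$ and $F=\lambda_t\cdot u(\,\cdot\,,a_{N\setminus T,t})$. Call the result $g_{i,t}$, and put $g_{i,t}=0$ outside $T$. Set $W_{i,t}=W_{i,t-1}(1+\eta g_{i,t})$. Permanently expel a member of $S_t$ whose account reaches $K_t$, and a member of $Q_t$ whose account reaches $K'_t$, where
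$$K_t=6(1+\eta^2t)^2/\gamma,\qquad K'_t=n(t+1)^m/\gamma .$$

Ties are broken by a fixed rule. Every quantity is then a function of the public history, so the self-agents agree without communicating. The algorithm is not given $k$.

**THEOREM 1.** *Let the target class be empty or consist of the stationary strategies, and let $w$ be continuous in $y$. The criterion is achievable if and only if it is coherent. If it is coherent, Audit(S) meets it in every scenario with $k$ outsiders, with*
$$\tau=O\Big(\epsilon^{-2}\Big[(k+1)\ln\frac{k+2}{\delta}+\ln d\Big]\Big)$$
*for the empty class, and*
$$\tau=O\Big(\epsilon^{-2}\Big[\Lambda^2(k+1)m\ln\frac{nm\Lambda}{\epsilon\delta}+\ln d\Big]\Big)$$
*for the stationary class. Here $\Lambda\ge1$ is any number such that $|w_l(S,Q,y)-w_l(S,Q,y')|\le\epsilon/2+\Lambda\|y-y'\|$ always holds.*

Such a $\Lambda$ exists by uniform continuity.

**PROOF.** We begin with necessity. Fix $\omega$, $\lambda$, and an algorithm meeting the criterion everywhere with $(\epsilon,\delta,\tau)$. After each history the adversary knows the mixed actions of $S\cup Q$. Let it minimize the expectation of $\lambda\cdot u$ in every round, so that $\lambda\cdot\mathbb E\bar u_\tau\le\operatorname{val}(\omega,\lambda\cdot u)$. In each $\omega'\preceq\omega$ some adversary produces this same distribution of play. Hence $\mathbb E\bar u_\tau\ge w(\omega')-\epsilon-\delta$ for all these $\omega'$, and so $\mathbb E\bar u_\tau\ge\bar w(\omega)-\epsilon-\delta$. Letting $\epsilon,\delta\to0$ gives coherence.

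Sufficiency rests on three lemmas.

**LEMMA 1.** *The blames (1) lie in $[-1,1]$ and satisfy:*

*(a) $\sum_ig_i(a)=\mathbb E_pF-F(a)$;*

*(b) $\sum_{a_i}p_i(a_i)g_i(a_i,a_{-i})=0$ for every $i$ and every $a_{-i}$;*

*(c) $\sum_ig_i(a)^2\le\pi^2/4<2.5$.*

*Proof.* Let $\partial_i(r)\in[-1,1]$ be the integrand in (1). The derivative of $\mathbb EF_a(J_r)$ is $-\sum_i\partial_i(r)$, and integrating gives (a). If $i\notin J$, then $F_a(J)$ does not depend on $a_i$ and is the $p_i$-average of $F_a(J\cup\{i\})$. This gives (b).

For (c), the variables $\chi_i=(\mathbf 1[i\in J_r]-r)/\sqrt{r(1-r)}$ are orthonormal with mean zero, and $\mathbb E[F_a(J_r)\chi_i]=-\sqrt{r(1-r)}\,\partial_i(r)$. By Bessel's inequality,
$$r(1-r)\sum_i\partial_i(r)^2\le\operatorname{Var}F_a(J_r)\le\tfrac14 .$$
The triangle inequality now bounds the Euclidean length of $g$ by $\int_0^1\frac{dr}{2\sqrt{r(1-r)}}=\frac\pi2$. ∎

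Fix a scenario $\omega=(S,Q,y)$ and an adversary. Always $S\subseteq S_1$. A stationary player produces the signal with probability at most $4^{-t_0/2}\le\gamma/n$, so $Q\subseteq Q_1$ except with probability $\gamma$. We condition on a signaling phase for which this holds. By Lemma 1(b), the blame of each $i\in S$ has mean zero given the past and the other players' current actions.

**LEMMA 2.** *Each of the following holds with probability at least $1-\gamma$.*

*(a) No member of $S$ is ever expelled.*

*(b) For all $t$, $\ \sum_{s\le t}\sum_{i\in S}g_{i,s}\le\eta t+2(k+1)\ln(1/\gamma)/\eta$.*

*Proof.* (a) A union bound over $S$ would introduce $n$, so we use one potential for all its members. Let $\phi(x)=x-1-\ln x\ge0$ and $\Phi_t=\sum_{i\in S}\phi(W_{i,t})$. Each of these accounts is a martingale. Using
$$\ln(1+x)\ge x-x^2\qquad(|x|\le\tfrac12) \tag{2}$$
and Lemma 1(c), the conditional expectation of $\Phi_t-\Phi_{t-1}$ is at most $2.5\eta^2$.

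Put $\alpha_t=(1+\eta^2t)^{-2}$. Since $\alpha_t$ decreases, $\alpha_t\Phi_t+2.5\eta^2\sum_{s>t}\alpha_s$ is a nonnegative supermartingale. It starts at no more than $2.5\int_0^\infty(1+x)^{-2}dx=2.5$. For $x\ge6$ we have $\phi(x)\ge x/2$, so an expulsion from $S$ at time $t$ forces $\alpha_t\Phi_t\ge3/\gamma$. Apply Ville's inequality.

(b) The sum $G_t=\sum_{i\in S}g_{i,t}$ is a martingale difference. It equals the total blame minus the blame of the $k$ outsiders. So Lemma 1(a) and (c) give $|G_t|\le1+\sqrt{2.5k}\le2\sqrt{k+1}$. By Hoeffding's lemma, $\exp(\mu\sum_{s\le t}G_s-2(k+1)\mu^2t)$ is a supermartingale. Take $\mu=\eta/(2(k+1))$ and apply Ville's inequality. ∎

Let $D_t=\|(\hat y_{j,t})_{j\in Q}-y\|$.

**LEMMA 3.** *Each of the following holds with probability at least $1-\gamma$.*

*(a) No member of $Q$ is ever expelled.*

*(b) For all $t$, $\ \sum_{s\le t}D_s^2\le km\ln(t+1)+2\ln(1/\gamma)$.*

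*Proof.* For $j\in Q$ let $L_{j,t}=\prod_{s\le t}\hat y_{j,s}(a_{j,s})/y_j(a_{j,s})$. Let $M$ be the number of sequences with the same action counts as the observed one. The product of the numerators is $1/\big(M\binom{t+|A_j|-1}{t}\big)$, and the product of the denominators is at most $1/M$. Hence $L_{j,t}\ge(t+1)^{-m}$.

(a) The process $W_{j,t}L_{j,t}$ is a supermartingale. Indeed, given the past and the others' current actions, its expected growth factor is at most $\sum_{a_j}\hat y_{j,t}(a_j)(1+\eta g_{j,t})=1$, by Lemma 1(b). Expulsion forces $W_{j,t}L_{j,t}\ge n/\gamma$, which has probability at most $\gamma/n$.

(b) Any two distributions satisfy $\sum_a\sqrt{p(a)p'(a)}\le\sqrt{1-\|p-p'\|^2}\le e^{-\|p-p'\|^2/2}$. So $\big(\prod_{j\in Q}L_{j,t}\big)^{1/2}\exp(\frac12\sum_{s\le t}D_s^2)$ is a supermartingale. Apply Ville's inequality and the lower bound on $L_{j,t}$. ∎

With probability at least $1-5\gamma=1-\delta$, signaling succeeds and all four conclusions hold. The rest of the argument is deterministic.

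The profile $x_s$ secures $\operatorname{val}(\hat\omega_s,\lambda_s\cdot u)$ against every joint action of the expelled players, including the realized one. Coherence and Lemma 1(a) therefore give
$$\lambda_s\cdot z_s\le\sum_ig_{i,s}. \tag{3}$$
The sum $\sum_l\exp(\eta\sum_{s\le t}z_{l,s})$ starts at $d$ and grows in round $s$ by a factor of at most $\exp(\eta\lambda_s\cdot z_s+\eta^2)$. Thus, for each $l$,
$$\sum_{s\le t}z_{l,s}\le\sum_{s\le t}\lambda_s\cdot z_s+\eta t+\frac{\ln d}{\eta}. \tag{4}$$

Let $K^*_t=K_t$ for the empty class, and $K^*_t=\max(K_t,K'_t)$ otherwise. Accounts freeze on expulsion, so $W_{i,t}\le2K^*_t$ for every $i$. By (2), $\eta\sum_sg_{i,s}\le\ln(2K^*_t)+\eta^2\sum_sg_{i,s}^2$. Summing over the outsiders and using Lemma 1(c),
$$\sum_{s\le t}\sum_{i\notin S}g_{i,s}\le2.5\eta t+\frac{k\ln(2K^*_t)}{\eta}. \tag{5}$$

Finally, $S\subseteq S_s$ and $Q\subseteq Q_s$, so $(S,Q,(\hat y_{j,s})_{j\in Q})\preceq\hat\omega_s$. Therefore
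$$w_l(\omega)\le\bar w_l(\hat\omega_s)+\epsilon/2+\Lambda D_s\le\bar w_l(\hat\omega_s)+\epsilon/2+\eta+\Lambda^2D_s^2/\eta .$$
Combine this with (3), (4), (5) and Lemmas 2(b) and 3(b). Since $5.5\eta=\epsilon/4$, we obtain
$$\sum_{s\le t}\big(w_l(\omega)-u_l(a_s)\big)\le\tfrac34\epsilon t+E_t/\eta,$$
where
$$E_t=\ln d+2(k+1)\ln\tfrac1\gamma+k\ln(2K^*_t)+\Lambda^2\big(km\ln(t+1)+2\ln\tfrac1\gamma\big).$$
Signaling adds a shortfall of at most $t_0$. So the guarantee holds whenever $\eta t_0+E_t\le5.5\eta^2t$.

For the empty class, $t_0=0$ and the last term of $E_t$ can be omitted because $D_s=0$. This leaves $E_t=\ln d+O\big((k+1)\ln(2(1+\eta^2t)/\delta)\big)$. For the stationary class, $\eta t_0+E_t=\ln d+O\big(\Lambda^2(k+1)m\ln(n(t+1)/\delta)\big)$. In each case the required inequality holds for all $t$ beyond the stated bound. ∎

Each round requires one team-maxmin computation, together with a number of arithmetic operations and evaluations of $w$ polynomial in $|A|$ and $d$. Computing a team-maxmin strategy is NP-hard in general [3], even when the team is known. By (3), solving it to additive error $\alpha$ costs only $\alpha$ in the guarantee.

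### 4.2 Guarantees above the Security Value

**COROLLARY 1.** *(a) In a common-payoff game, Group Safety is achievable for the empty and stationary classes, with $d=\Lambda=1$ in Theorem 1.*

*(b) In a general-sum game with the empty target class, let $V_i$ be the security value of $i$. Suppose each coalition $S$ has claims $c_i(S)\ge V_i$, for $i\in S$, that it could enforce if it were known:*
$$\operatorname{val}\Big(S,\sum_{i\in S}\lambda_iR_i\Big)\ge\sum_{i\in S}\lambda_ic_i(S)\quad\text{for all }\lambda\ge0.$$
*Then one algorithm guarantees every self-agent $V_i+(c_i(S)-V_i)/n$, whatever $S$ is. For $n\ge3$, the factor $1/n$ cannot in general be raised above $1/(n-1)$.*

*(c) Consider any coherent criterion on the rewards $R_i$ that is $\Lambda$-Lipschitz in $y$ and promises outsiders nothing. It can be met, in time polynomial in $n,m,\Lambda,1/\epsilon$ and $\ln(1/\delta)$, together with the following requirement: when $U=\emptyset$, no distribution on $A_S$ gives every self-agent more than $\epsilon$ above its realized average.*

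The requirement in (c) is the weak Pareto form of Targeted Group Optimality [19]. Thus stronger safety need not cost efficiency when no adversary is present.

**PROOF.** (a) The threshold $w(\omega)=\operatorname{val}(\omega,R)$ is 1-Lipschitz in $y$. It is monotone in $\preceq$, because fixing the strategies of more players only restricts the adversary. So $\bar w=w$, and the criterion is coherent.

(b) Give outsiders threshold zero, and fix $S$ and $\lambda$. For $i\in S$, let $S^i$ maximize $c_i$ among the subsets of $S$ containing $i$. Let $S^i$ play optimally for $\sum_{j\in S^i}\lambda_jR_j$ while the other members of $S$ use security strategies. This shows
$$\operatorname{val}(S,\lambda\cdot R)\ge\sum_{j\in S}\lambda_jV_j+\lambda_i\big(c_i(S^i)-V_i\big).$$
Averaging over $i\in S$ gives coherence.

For the upper limit, let player 1 choose one other player, who receives $1$, with all other rewards zero. Each pair $\{1,i\}$ can claim $1$ for $i$. Coherence at $S=N$ requires the $n-1$ resulting promises to sum to at most $1$.

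(c) Let $\omega=(S,N\setminus S,y)$. By coherence and the minimax theorem, some distribution $\mu_y$ on $A_S$ has $R(\mu_y,y)\ge\bar w(\omega)$. Let $P_S(y)$ be the largest mean reward of the members of $S$ over distributions $\mu$ with $R(\mu,y)\ge\bar w(\omega)-\epsilon$.

The function $P_S$ is Lipschitz with constant $1+(1+\Lambda)/\epsilon$. To see this, put $\alpha=(1+\Lambda)\|y-y'\|/\epsilon$, which we may assume is at most $1$. Mix an optimizer at $y$ with weight $\alpha$ of $\mu_{y'}$. At $y'$ the mixture falls short of $\bar w$ by at most $(1-\alpha)(1+\alpha)\epsilon\le\epsilon$. Its mean reward is at least $P_S(y)-\|y-y'\|-\alpha$.

Now use thresholds $\max(\bar w-\epsilon,0)$ for the rewards. For each nonempty $S$, add its mean reward as an objective, with threshold $P_S(y)$ at $(S,N\setminus S,y)$ and $0$ elsewhere. These scenarios are maximal in $\preceq$, so the new criterion is coherent. It has $\ln d=O(n)$. Theorem 1 gives each self-agent at least $\bar w_i-2\epsilon$ and, when $U=\emptyset$, a mean of at least $P_S(y)-\epsilon$. A distribution improving every self-agent by more than $\epsilon$ would be feasible and have mean above $P_S(y)$, which is impossible. Replace $\epsilon$ by $\epsilon/2$. ∎

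### 4.3 Lower Bounds

The first bound in Theorem 1 has the right dependence on $k$, $\epsilon$ and $\delta$. For Group Safety, the second is tight up to logarithms.

**THEOREM 2.** *There are absolute constants $c,C>0$ such that the following hold for all integers $q\ge12$ and all $\epsilon\le1/400$.*

*(a) Let $\delta\le1/4$ and $q/\delta\ge C$. There are a game with $3q$ two-action players and a coherent criterion for the empty class, with $d=q+1$, such that meeting it in all scenarios with $k\le2q$ requires $\tau\ge cq\ln(q/\delta)/\epsilon^2$.*

*(b) Let $m$ be even and $\delta\le\epsilon$. In some common-payoff game, Group Safety against $q$ stationary opponents requires $\tau\ge cqm/\epsilon^2$.*

**PROOF.** Put $\theta=400\epsilon/\sqrt q\le1/\sqrt q$, and let $\psi(s)$ be $\frac12+\frac{s}{8\sqrt q}$ clipped to $[0,1]$. Consider at most $q$ independent signs $\xi_i$ with means $\mu_i$. The quantity $\mathbb E\psi(\sum\xi_i)$ is nondecreasing in each $\mu_i$ and equals $1/2$ when all the means vanish.

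If all $|\mu_i|\le\theta$, the sum of all signs but one has second moment at most $2q$. It therefore lies in $[-3\sqrt q,3\sqrt q]$ with probability at least $7/9$. On that event the remaining sign causes no clipping, so
$$\frac{\partial}{\partial\mu_i}\mathbb E\psi\Big(\sum_j\xi_j\Big)\ge\frac{7}{72\sqrt q}\ge\frac1{12\sqrt q}. \tag{6}$$

(a) For each $i\le q$ there is a *worker* choosing $\sigma_i=\pm1$, a *rival* choosing $b_i=\pm1$, and a *gatekeeper* choosing $e_i\in\{0,1\}$. The objectives are $u_0=\psi(\sum_ie_ib_i\sigma_i)$ and $u_i=e_i$. If $S$ contains all the gatekeepers, then $w_0=1/2$, and $w_i=1$ for each worker $i$ in $S$. All other thresholds are zero. The thresholds are monotone. They are met when the workers in $S$ toss fair coins and exactly their gates are open, so the criterion is coherent.

Fix an algorithm and let $t=\max(\tau,\lceil\epsilon^{-2}\rceil)$. For $B\subseteq\{1,\dots,q\}$, let the adversary control the rivals and the workers in $B$. In each round, rival $i$ chooses $b_i$ so that $b_i\sigma_i$ would have mean $\mu_i\le0$ if worker $i$ followed the algorithm. Each worker in $B$ randomizes independently so that this mean is $\min(\mu_i,-\theta)$ instead. Let $P_B$ be the law of the history $h$ of the first $t$ rounds.

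For $i\in B$, the laws $P_B$ and $P_{B\setminus i}$ have the same support. The divergence between signs with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$, so the chain rule gives $\mathrm{KL}(P_B\|P_{B\setminus i})\le2t\theta^2$. Put $L_{B,i}=P_{B\setminus i}/P_B$. Since $(\ln L)_+\le L$,
$$\mathbb E_B\big(\ln(1/L_{B,i})\big)_+\le2t\theta^2+1. \tag{7}$$

Let $X(h)$ be the set of gates open in fewer than $(1-\epsilon)t$ rounds. Meeting the thresholds at time $t$ requires $X(h)\subseteq B$. Given the past and the current gates, (6) shows that $u_0$ has conditional mean at most $\frac12-\theta\sum_{i\in B}e_i/(12\sqrt q)$.

Draw $B$ uniformly. Each of the following fails with probability at most $1/4$:

- the thresholds are met within $\epsilon$ at time $t$;
- the average of $u_0$ exceeds the average of its conditional means by at most $\epsilon$ (Chebyshev);
- $|B|\ge q/4$ (Hoeffding).

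When all three hold, $\theta|B\setminus X|/(24\sqrt q)\le2\epsilon$. Then $|B\setminus X|\le q/8$, and hence $|X|\ge q/8$.

Give weight $2^{-q}P_B(h)$ to each triple $(B,h,i)$ with $i\in X(h)\subseteq B$. We have shown that the total weight $\nu$ is at least $q/32$. The map $(B,h,i)\mapsto(B\setminus i,h)$ is injective, because $i$ is the only member of $X(h)$ outside $B\setminus i$. Every pair in its image is a failure of the algorithm. By Jensen's inequality and (7),
$$\delta\ge\sum_{(B,h,i)}2^{-q}P_B(h)L_{B,i}(h)\ge\nu\,e^{-q(2t\theta^2+1)/\nu}\ge\frac q{32}\,e^{-32(2t\theta^2+1)}.$$
For large enough $C$ this gives $t\ge cq\ln(q/\delta)/\epsilon^2>\lceil\epsilon^{-2}\rceil$, and therefore $t=\tau$.

(b) Opponent $j$ plays a pair $(r_j,\sigma_j)$. Here $r_j$ is uniform in $\{1,\dots,m/2\}$, and $\sigma_j$ is a sign with conditional mean $\theta s_{j,r_j}$. The hidden signs $s_{j,r}$ are drawn uniformly at the start. For each $(j,r)$, one self-agent chooses a guess $z_{j,r}=\pm1$. The common reward is $\psi(\sum_jz_{j,r_j}\sigma_j)$. By (6), each wrong guess costs at least $\theta/(3m\sqrt q)$ in expectation.

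Flipping one hidden sign changes the law of $\tau$ rounds by a divergence of at most $16\tau\theta^2/m$. If $\tau\le m/(32\theta^2)$, Pinsker's inequality shows that each guess in each of these rounds is wrong with probability at least $1/4$. The expected shortfall per round is then at least $\theta\sqrt q/24>\epsilon+\delta$, a contradiction. ∎

## 5. AUDIT(A): AN ALGORITHM FOR ADAPTIVE OPPONENTS

We now allow the target class to be a set of behavior strategies that is closed under continuation. That is, if $y_j$ belongs to it, so does $(y_j|h)(h')=y_j(hh')$ for every history $h$. A criterion is *forgiving* if $w(S,Q,y|h)\ge w(S,Q,y)$ for all $h$. This excludes promises that one early mistake can put out of reach, as against a grim trigger.

There is a new difficulty. The adversary may prevent part of a target strategy from ever being observed, so coherence must refer to partial knowledge.

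A *partial model* $\hat y_j$ assigns to each history a mixed action or the symbol $\bot$. It *$\rho$-fits* $y_j$ if it is within $\rho$ of $y_j$ wherever it is not $\bot$. A round is *blind* for $j$ if the model gives $\bot$ at the current history. A *predictor* is a deterministic rule that maintains a partial model and revises it only after blind rounds.

Following the KWIK model [9], call the class *predictable* if for all $\rho,\gamma>0$ there are predictors and a number $\beta(\rho,\gamma)$ with the following property. If $j$ uses a strategy in the class then, whatever the others do, with probability at least $1-\gamma$ every version of its model $\rho$-fits that strategy and at most $\beta$ rounds are blind for $j$.

A *knowledge state* $\kappa=(S,Q,\hat y)$ is a scenario with partial models in place of strategies. Write $(S',Q',y)\preceq_\rho\kappa$ if $S'\subseteq S$, $Q'\subseteq Q$, and $\hat y_j$ $\rho$-fits $y_j$ for each $j\in Q'$. Let $\bar w_\rho(\kappa)$ be the coordinatewise supremum of $w$ over these scenarios.

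Given $\kappa$, $\lambda$ and a horizon $H$, define $V$ on histories of length at most $H$ as follows.

- If $|h|=H$, then $V(h)$ is the average of $\lambda\cdot u$ along $h$.
- If $|h|<H$ and $\hat y_j(h)=\bot$ for some $j\in Q$, then $V(h)=1$.
- Otherwise $V(h)=\max_x\min_{a_U}\mathbb E\,V(ha)$, where $a$ is drawn from $(x,\hat y(h),a_U)$.

Let $V_H(\kappa,\lambda)$ be the value at the empty history.

**$(\epsilon,H)$-Coherence:** *With $\rho=\epsilon/(nH)$, every $\kappa$ and $\lambda$ satisfy $V_H(\kappa,\lambda)\ge\lambda\cdot\bar w_\rho(\kappa)-3\epsilon$.*

In words, a team that trusts its knowledge state must be able either to honor every promise compatible with that state or to learn something new.

Let $\epsilon\le1/10$. Set $\rho=\epsilon/(nH)$, $\eta=\epsilon/H$, $\gamma=\delta/(4n)$ and $\beta=\beta(\rho,\gamma)$. Audit(A) runs a predictor for every player, and modifies Audit(S) as follows.

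- **Signal.** For $t_0=\beta+\lceil2\ln(1/\gamma)\rceil$ rounds, play the action that your own model considers least likely, or your first action if the round is blind. Players who always do so are presumed self-agents. The rest are presumed targets.

- **Coordinate.** Play proceeds in blocks. At the start of block $b$, form $\kappa_b$ from the presumed types and the continuations of the current models. Take $\lambda_{l,b}\propto\exp(\epsilon\sum_{b'<b}z_{l,b'})$, and play the maximizers in the recursion for $V$. After $H$ rounds the block is *completed*, and $z_b$ is $\bar w_\rho(\kappa_b)$ minus the block's average of $u$. If a round is blind for a presumed target, the self-agents play their first actions in it and the block is *aborted*, with $z_b=\bar w_\rho(\kappa_b)-\mathbf 1$.

- **Audit.** In each non-aborting round of a block, compute blames as before, with $F=V(h(\,\cdot\,,a_{N\setminus T}))$ and $h$ the history within the block. Multiply each account by $(1+\eta g_i)e^{-2\eta\rho}$. At the end of a block, expel every player whose account is at least $1/\gamma$, and every presumed target with more than $\beta$ blind rounds.

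**THEOREM 3.** *For a predictable target class, a forgiving criterion is achievable if and only if for every $\epsilon\in(0,1/10]$ it is $(\epsilon,H)$-coherent for some $H$. Given such an $H$, Audit(A) meets it in every scenario with $k$ outsiders with parameters $(10\epsilon,\delta,\tau)$, where*
$$\tau=O\Big(\frac{(k+1)H^2\ln(2n/\delta)+H\ln d}{\epsilon^2}+\frac{(k+1)H\beta}{\epsilon}\Big).$$

**PROOF.** For necessity, take an algorithm meeting the criterion everywhere with parameters $(\epsilon,\epsilon,H)$. Fix $\kappa=(S,Q,\hat y)$ and $\lambda$. Let $S$ run the algorithm, let $Q$ follow $\hat y$, and let the others minimize the expected next value of $V$. Stop at a $\bot$ or after $H$ rounds. Let $Z=\mathbf 1$ in the first case and $Z=\bar u_H$ in the second. Then $\lambda\cdot\mathbb EZ\le V_H(\kappa,\lambda)$.

In any $\omega'\preceq_\rho\kappa$, the adversary can reproduce this behavior for the players it controls until the stopping time. The two plays can be coupled to agree until then, except with probability $nH\rho=\epsilon$. When they agree, $Z$ is at least the value of $\bar u_H$ in $\omega'$. Hence
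$$\mathbb EZ\ge\mathbb E_{\omega'}\bar u_H-\epsilon. \tag{8}$$
The right side is at least $w(\omega')-3\epsilon$. Taking suprema gives $(\epsilon,H)$-coherence.

For sufficiency, fix $\omega=(S,Q,y)$. We exclude four events, each of probability at most $n\gamma$.

1. The predictor of some $j\in Q$ fails.
2. Some $j\in Q$ passes the signal although its predictor succeeds. In a round where its model is defined and fits, $j$ passes with conditional probability at most $\frac12+\rho\le0.6$. It must pass at least $2\ln(1/\gamma)$ such rounds.
3. The account of a self-agent, or of a correctly classified target whose model has fitted so far, reaches $1/\gamma$. By Lemma 1(b), the conditional mean of such a player's blame is at most $2\rho$. Its account, stopped at the first misfit, is therefore a supermartingale.
4. The bound of Lemma 2(b) fails, with $t$ counting audited rounds. Its proof is unchanged.

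Outside these events, every member of $S\cup Q$ is classified correctly and is never expelled. If block $b$ starts after history $h_0$, then $(S,Q,y|h_0)\preceq_\rho\kappa_b$. Since the criterion is forgiving, $\bar w_\rho(\kappa_b)\ge w(\omega)$.

As in (3), each audited round satisfies $V(h)-V(ha)\le\sum_ig_i$. Telescoping over a block, completed or aborted, shows that $\lambda_b\cdot z_b$ is at most $3\epsilon$ plus the block's total blame.

Consider the first $B$ blocks, which contain at most $BH$ audited rounds. An account grows by a factor of at most $e^{\eta H}\le2$ per block, so it never exceeds $2/\gamma$. As in (5), the outsiders' total blame is at most
$$k\ln(2/\gamma)/\eta+2.5\eta BH+2k\rho BH\le k\ln(2/\gamma)/\eta+4.5\epsilon B.$$
The self-agents' total blame is at most $\epsilon B+2(k+1)\ln(1/\gamma)/\eta$. Applying (4) to blocks, with rate $\epsilon$, gives
$$\sum_{b\le B}z_{l,b}\le9.5\epsilon B+\frac{3(k+1)H\ln(2/\gamma)+\ln d}{\epsilon}.$$

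Every presumed target is an outsider, so at most $k(\beta+1)$ blocks are aborted. Each of them lasts at most $H$ rounds and has $z_{l,b}\ge-1$. A completed block has shortfall at most $Hz_{l,b}$. If $B$ blocks have ended by time $t$, then $BH\le t+Hk(\beta+1)$. Allowing also for signaling and one unfinished block, the total shortfall in objective $l$ at time $t$ is at most
$$9.5\epsilon t+O\Big(\frac{(k+1)H^2\ln(2/\gamma)+H\ln d}{\epsilon}+(k+1)H\beta\Big).$$
This is at most $10\epsilon t$ for $t\ge\tau$. ∎

The theorem covers the adaptive class treated in [19], and also the finite automata proposed there for future work. The predictors below are standard KWIK constructions [9].

**LEMMA 4.** *Strategies that depend only on the last $\ell$ outcomes, with an arbitrary default history, are predictable with*
$$\beta=\ell+|A|^\ell M,\qquad M=\big\lceil\ln(2^m|A|^\ell/\gamma)/(2\rho^2)\big\rceil.$$
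*Automata with a bounded number of states, deterministic transitions and a mixed action at each state are also predictable.*

**PROOF.** For bounded memory, answer $\bot$ on histories shorter than $\ell$. For each window of $\ell$ outcomes, answer $\bot$ until $M$ actions have followed it, and afterwards answer their empirical distribution. Hoeffding's inequality and a union bound over windows and sets of actions prove the claim.

For automata, rounding the mixed actions gives a finite set $\mathcal C$ of candidates, one of which is within $\rho/8$ of the true strategy at all histories. Where all surviving candidates are pairwise within $\rho/2$, predict with the first of them. Elsewhere answer $\bot$.

Before a blind round, choose survivors $\pi,\pi'$ and a set $D$ of actions with $\pi(D)-\pi'(D)>\rho/2$ at the current history. Then add $\mathbf 1[a_j\in D]-\frac12(\pi(D)+\pi'(D))$ to the score of this ordered pair. Once the score has $M'=\lceil32\rho^{-2}\ln(2|\mathcal C|/\gamma)\rceil$ terms, delete $\pi'$ if it is positive and $\pi$ otherwise.

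Every term involving the accurate candidate has conditional mean at least $\rho/8$ in its favor. By the Azuma–Hoeffding inequality, that candidate survives with probability at least $1-\gamma$. The model then always $\rho$-fits, and $\beta\le|\mathcal C|^2M'$. ∎

In a common-payoff game, let $v_H(\omega)$ be the infimum over $h$ of the expected average reward that $S$ can guarantee for $H$ rounds when it knows the scenario $(S,Q,y|h)$.

**COROLLARY 2.** *For every predictable class and every $H$, the self-agents can guarantee $v_H(\omega)-\epsilon$ in all scenarios. For memory $\ell$, the time required is polynomial in $n$, $H$, $|A|^\ell$, $m$, $1/\epsilon$ and $\ln(1/\delta)$.*

**PROOF.** The infimum makes the criterion forgiving. Given $\omega'\preceq_\rho\kappa$, let the self-agents of $\omega'$ use their optimal $H$-round strategy for $\omega'$, and let the other self-agents of $\kappa$ play fixed actions. The coupling behind (8) gives $V_H(\kappa,1)\ge v_H(\omega')-\epsilon$. So the criterion is $(\epsilon,H)$-coherent. Apply Theorem 3 and Lemma 4, and rescale $\epsilon$. ∎

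The smallest probability that an opponent assigns to an action, which governs the bound in [19], does not appear here. Slow mixing matters only through the choice of $H$ in the benchmark.

## 6. CONCLUSIONS AND FUTURE WORK

Criteria for learning against a mixture of opponents have so far been proposed, and met, one at a time. Theorems 1 and 3 reduce the question of whether a criterion can be met to games in which all types are known, and they supply an algorithm whenever the answer is yes. For the criteria considered, the only lasting cost of hidden types is that a promise made in one scenario must be kept in every scenario it can imitate. The temporary cost is determined by Theorems 1 and 2.

Several questions remain. We have not shown that the dependence on $H$ in Theorem 3 is optimal, and we have not characterized criteria that are not forgiving. Our bounds count rounds of play; the planning problems can be computationally hard, and it would be useful to find compactly represented games where both planning and blame are tractable. Finally, the self-agents agree on whom to expel only because the actions and the game are public. With private observations, that agreement would itself have to be reached in the presence of impostors.
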